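\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tL}{\tilde{L}}
\newcommand{\ttheta}{\tilde{\theta}}
\DeclareMathOperator{\tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{How little stability forces SGD minima to be flat:\\ A low-moment analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leading explanation of why stochastic gradient descent (SGD) prefers flat minima is that sharp minima are dynamically unstable. For the square loss, Wu, Wang and Su (2022) proved that if a global minimum is linearly stable in mean square and the noise is aligned with the Hessian $H$, then $\|H\|_F=O(\sqrt B/\eta)$, where $B$ is the batch size and $\eta$ the learning rate. However, SGD can converge to minima that are unstable in mean square. We determine what remains of the bound when only the $q$-th moment is stable, for every $q>0$. If $q\ge1$, then $\|H\|_F\le2\sqrt B/\eta$, with \emph{no assumption on the noise or the data}. The first moment is the exact threshold: for $q<1$ there is no size-independent bound, however strong the alignment. Nevertheless, for every $0<q<1$ we prove $\|H\|_F\le 74^{1/q}\sqrt B/(\gamma\eta)$, where $\gamma$ is the norm uniformity of the model gradients. Without any uniformity, a size-independent bound holds after discarding any fixed fraction of the samples. The dependence on $B$, on $\gamma$ and on the discarded fraction is optimal, and the exponential dependence on $1/q$ is unavoidable. The proofs rest on a lower bound for the moment growth of a random matrix product in terms of the eigenvalues of a single factor.
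\end{abstract}

\section{Introduction}

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. SGD tends to return flatter solutions when the batch is smaller \cite{keskar}. One way to understand this is through \emph{dynamical stability} \cite{wu2018}. Every interpolating solution is a fixed point of SGD, but only some of them withstand a small perturbation.

Wu, Wang and Su \cite{wws} turned this idea into a flatness bound that involves neither the model size nor the sample size. Their main theorem states that a minimum which is linearly stable in mean square, and whose noise has alignment strength at least $\mu_0$, satisfies
\begin{equation}\label{eq:wws}
\|H\|_F\le\frac1\eta\sqrt{\frac B{\mu_0}}.
\end{equation}
Since then the mean-square theory has been sharpened to a trace bound \cite{wusu} and to an exact stability threshold \cite{mm}.

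Another line of work points out that mean-square stability asks for more than convergence does \cite{ziyin,ce,meterez}. For example, let SGD multiply a scalar error by $0$ with probability $0.9$ and by $-5$ with probability $0.1$. The error vanishes almost surely and its first moment decays like $2^{-t}$, yet its second moment grows like $2.5^t$. The bound \eqref{eq:wws} says nothing about such a minimum. Its proof does not adapt either, since moments of order below two obey no closed finite-dimensional recursion in general.

In this work we establish the flatness bound under stability of an arbitrary positive moment, and we identify when an assumption on the data is needed.

\paragraph*{Setup.}
We use the setting of \cite{wws}. The data are $\{(x_i,y_i)\}_{i=1}^n$ and the scalar model $f(x;\theta)$ has parameters $\theta\in\RR^p$. Put $L_i(\theta)=\frac12(f(x_i;\theta)-y_i)^2$ and $L=\frac1n\sum_iL_i$. SGD performs
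\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\frac\eta B\sum_{b=1}^B\nabla L_{i_b}(\theta_t),
\end{equation}
where $i_1,\dots,i_B$ are independent and uniform on $[n]$ and are redrawn at every step. Fix $\theta^*$ with $L(\theta^*)=0$, near which the model is $C^2$, and translate it to the origin. Write
\[
g_i=\nabla f(x_i;\theta^*),\qquad H=\nabla^2L(\theta^*)=\frac1n\sum_{i=1}^ng_ig_i^T,\qquad \tL(\theta)=\frac12\theta^TH\theta,
\]
and assume $H\neq0$. For the linearized model, the single-sample noise covariance is $\Sigma(\theta)=\frac1n\sum_i(g_i^T\theta)^2g_ig_i^T-H\theta\theta^TH$. The \emph{alignment factor} and the \emph{norm uniformity} of \cite{wws} are
\[
\mu(\theta)=\frac{\tr(\Sigma(\theta)H)}{2\tL(\theta)\|H\|_F^2},\qquad
\gamma=\min_{i\in[n]}\frac{g_i^THg_i}{\|H\|_F^2}.
\]
The hypothesis behind \eqref{eq:wws} is that $\mu(\theta)\ge\mu_0$ whenever $\tL(\theta)>0$. The average of $g_i^THg_i$ is $\|H\|_F^2$, so $\gamma\le1$.

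\paragraph*{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_M=\sqrt{x^TMx}$ for $M\succeq0$. Eigenvalues, counted with multiplicity, are $\lambda_j(\cdot)$, and singular values are $\sigma_j(\cdot)$. For $S\subset[n]$, let $H_S=\frac1n\sum_{i\in S}g_ig_i^T$.

\medskip\noindent\textbf{Our contributions} concern minima at which the $q$-th moment of linearized SGD stays bounded. We call them $q$-stable; the case $q=2$ is that of \cite{wws}.
\begin{itemize}
\item For $q\ge1$ we prove $\|H\|_F\le2\sqrt B/\eta$ and $\tr(H)\le2B/\eta$ (Theorem \ref{thm:main}(a)). Compared with \eqref{eq:wws}, the alignment hypothesis is removed and the second moment is lowered to the first.
\item For $0<q<1$ we prove $\|H\|_F\le74^{1/q}\sqrt B/(\gamma\eta)$. We also prove, with no assumption, that $\|H_S\|_F\le C_q\,\omega^{1-1/q}\sqrt B/\eta$ for a set $S$ that omits less than a fraction $\omega$ of the samples (Theorem \ref{thm:main}(b,c)). If the $g_i$ are linearly independent, then the alignment hypothesis of \cite{wws} suffices for every $q>0$ (Corollary \ref{cor:align}).
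\item We show that the threshold $q=1$ and the dependence on $B$, $\gamma$ and $\omega$ are optimal, that the constant must be exponential in $1/q$, and that almost sure convergence alone gives no bound (Propositions \ref{pro:ex1} and \ref{pro:ex2}). We also translate the bounds into escape probabilities for the nonlinear iteration \eqref{eq:sgd} (Theorem \ref{thm:escape}).
\end{itemize}

\subsection{Related work}

\paragraph*{Mean-square stability.}
For $B=1$, mean-square stability implies $\tr(H)\le2/\eta$ \cite{db,wusu}. Mulayoff and Michaeli \cite{mm} compute the exact threshold for every batch size and derive the necessary condition
\[
(1-\pi_B)\|H\|_F^2+\frac{\pi_B}n\sum_i\|g_i\|^4\le\frac2\eta\tr(H),
\]
where $\pi_B=\frac{n-B}{B(n-1)}\approx1/B$ for their sampling without replacement. Applying Jensen's inequality and maximizing over $\tr(H)$ gives $\eta^2\|H\|_F^2\le1/(\pi_B(1-\pi_B))$. Thus an alignment-free bound at $q=2$ is already implicit in \cite{mm}, which we regard as the closest earlier result. Our main theorem is new in the range $0<q<2$. Dexter et al.\ \cite{dexter} give an instability criterion involving $\|H\|$, $n$ and a coherence measure. It is phrased with an expected norm, but the lemma behind it concerns the second moment. Ma and Ying \cite{maying} study higher integer moments, which are more demanding than the mean square.

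\paragraph*{Weaker notions of stability.}
Ziyin et al.\ \cite{ziyin} study stability in probability. Chemnitz and Engel \cite{ce} prove, for $B=1$ and under regularity conditions, that the sign of a Lyapunov exponent decides which minima SGD can reach. These works characterize stability and do not derive a size-independent bound on $\|H\|_F$. The $q$-stable minima lie between their notion and the mean-square one.

\paragraph*{Random matrix products.}
The growth rate of the $q$-th moment of a matrix product is studied under the names $q$-radius and moment Lyapunov exponent; see \cite{ogura,morris} for bounds and algorithms. We have not found Lemma \ref{lem:trace} in this literature. Its proof is inspired by Lewis's choice of a Euclidean structure adapted to a subspace of $L_q$ \cite{lewis}, and by the fixed-point proof of the Perron--Frobenius theorem. The link between moment growth and exit probabilities in Section \ref{sec:escape} is classical \cite{bs} and was brought to SGD in \cite{ce}.

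\section{The growth of low moments}

Let $A$ be a random real $p\times p$ matrix with finitely many values. Let $A_1,A_2,\dots$ be independent copies, and put $\Pi_t=A_t\cdots A_1$ and $\Pi_0=I$. The sequence $\EE\|\Pi_t\|^q$ is submultiplicative, so we may define
\begin{equation}\label{eq:rq}
r_q=\lim_{t\to\infty}(\EE\|\Pi_t\|^q)^{1/t}=\inf_{t\ge1}(\EE\|\Pi_t\|^q)^{1/t}.
\end{equation}
We use two standard inequalities for square matrices, due to Weyl and to Rotfel'd respectively \cite[Chapters II and IV]{bhatia}:
\begin{align}
\sum_j|\lambda_j(X)|^q&\le\sum_j\sigma_j(X)^q&&(q>0),\label{eq:weyl}\\
\sum_j\sigma_j(X+Y)^q&\le\sum_j\sigma_j(X)^q+\sum_j\sigma_j(Y)^q&&(0<q\le1).\label{eq:rot}
\end{align}

\subsection{What does one factor reveal about the product?}

Since the factors do not commute, a vector stretched by one step may be contracted by the next. The following lemma limits this cancellation.

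\begin{lemma}\label{lem:trace}
Let $0<q\le2$ and $s=\frac1p\EE\sum_{j=1}^p|\lambda_j(A)|^q$. There is a nonzero $M\succeq0$ such that $\EE\|Ax\|_M^q\ge s\|x\|_M^q$ for all $x\in\RR^p$. In particular, $r_q\ge s$.
\end{lemma}

\begin{proof}
For $M\succ0$ define
\[
A_M=M^{1/2}AM^{-1/2},\qquad F(M)=M^{1/2}\,\EE\big[(A_M^TA_M)^{q/2}\big]M^{1/2}.
\]
For a unit vector $u$, the spectral theorem and the concavity of $t\mapsto t^{q/2}$ give $\|A_Mu\|^q\ge u^T(A_M^TA_M)^{q/2}u$. Taking $u=M^{1/2}x/\|x\|_M$ yields
\begin{equation}\label{eq:jensen}
\EE\|Ax\|_M^q\ge\|x\|_M^{q-2}\,x^TF(M)x\qquad(x\ne0).
\end{equation}
If $\tr(M)=1$, then $\|\cdot\|_M\le\|\cdot\|$, and \eqref{eq:jensen} shows that $\tr F(M)\le c:=p\,\EE\|A\|^q$. Hence, for $\varepsilon>0$, the map
\[
M\mapsto\frac{F(M)+\varepsilon I}{\tr F(M)+\varepsilon p}
\]
is a continuous self-map of the nonempty compact convex set $\{M:\tr(M)=1,\ M\succeq\frac{\varepsilon}{c+\varepsilon p}I\}$. By Brouwer's theorem, this set contains an $M_\varepsilon$ with $F(M_\varepsilon)+\varepsilon I=\rho_\varepsilon M_\varepsilon$ for some $\rho_\varepsilon>0$. Multiply by $M_\varepsilon^{-1}$ and take traces. Since $A_{M_\varepsilon}$ is similar to $A$, inequality \eqref{eq:weyl} gives
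\[
p\rho_\varepsilon\ge\tr(M_\varepsilon^{-1}F(M_\varepsilon))=\EE\sum_j\sigma_j(A_{M_\varepsilon})^q\ge ps.
\]
Therefore \eqref{eq:jensen} becomes
\[
\EE\|Ax\|_{M_\varepsilon}^q\ge s\|x\|_{M_\varepsilon}^q-\varepsilon\|x\|^2\|x\|_{M_\varepsilon}^{q-2}.
\]
Let $\varepsilon\to0$ along a sequence for which $M_\varepsilon\to M$; then $\tr(M)=1$. If $\|x\|_M>0$, the last term tends to zero and the claim follows. If $\|x\|_M=0$, the claim is trivial. Finally, iteration gives $\EE\|\Pi_tx\|^q\ge\EE\|\Pi_tx\|_M^q\ge s^t\|x\|_M^q$, so $r_q\ge s$.
\end{proof}

For SGD, most eigenvalues of $A$ equal $1$, so $s$ is close to $1$ when $p$ is large. It is therefore essential that the lemma loses no constant factor.

\subsection{A lower bound for mini-batch sums}

The second tool says that a sum of i.i.d.\ vectors is not much smaller than its square function, whether or not the vectors are centered. It is in the spirit of Khintchine's inequality and of the comparison theorems in \cite{ms}. We need a constant that does not depend on $q$, and give a direct proof in Appendix \ref{app:sum}.

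\begin{lemma}\label{lem:sum}
Let $Y_1,\dots,Y_B$ be i.i.d.\ random vectors in $\RR^p$ with finitely many values. For $0<q\le2$,
\[
\EE\Big\|\sum_bY_b\Big\|^q\ge\frac16\,\EE\Big(\sum_b\|Y_b\|^2\Big)^{q/2}.
\]
\end{lemma}

\section{The low-moment stability analysis}

It is convenient to rescale the model gradients:
\[
z_i=\sqrt{\eta/B}\;g_i,\qquad a_i=\|z_i\|^2,\qquad k_{ij}=z_i^Tz_j.
\]
The linearization of \eqref{eq:sgd} at $\theta^*$ is $\ttheta_t=\Pi_t\ttheta_0$, where from now on
\begin{equation}\label{eq:lin}
A=I-J,\qquad J=\sum_{b=1}^Bz_{i_b}z_{i_b}^T,\qquad\EE J=\eta H.
\end{equation}

\begin{definition}[$q$-stability]
For $q>0$, the minimum $\theta^*$ is $q$-stable if there is a constant $C$ such that $\EE[\tL(\ttheta_t)^{q/2}]\le C\,\tL(\ttheta_0)^{q/2}$ for all $\ttheta_0$ and all $t\ge0$.
\end{definition}

Every value of $A$ is the identity on $\ker H$ and preserves $(\ker H)^\perp$, on which $\tL^{1/2}$ is a norm. Hence $q$-stability is equivalent to $\sup_t\EE\|\Pi_t\|^q<\infty$. It becomes weaker as $q$ decreases, and it implies $r_q\le1$. All our upper bounds use only this last inequality.

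We first extract two constraints from it. One concerns the spectrum of the mini-batch Hessian.

\begin{lemma}\label{lem:batch}
If $0<q\le1$ and $r_q\le1$, then $\EE\tr(J^q)\le2B$.
\end{lemma}

\begin{proof}
The matrix $J\succeq0$ has at most $B$ nonzero eigenvalues, and each satisfies $|1-\lambda|^q-1\ge\lambda^q-2$. Thus $\sum_j|\lambda_j(A)|^q\ge p+\tr(J^q)-2B$. By Lemma \ref{lem:trace}, the left side has expectation at most $p$.
\end{proof}

The model size $p$ cancels in this proof, which is the source of size independence. The other constraint concerns correlations between gradients. An error along $z_j$ is passed to the direction $z_i$ with coefficient $k_{ij}$. Stability forbids passing too much of it to directions that are at least as harmful as $z_j$.

\begin{lemma}\label{lem:order}
If $0<q\le1$ and $r_q\le1$, the samples can be relabeled so that
\begin{equation}\label{eq:order}
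\EE\Big(\sum_{b=1}^Bk_{i_bj}^2\,\one\{i_b\ge j\}\Big)^{q/2}\le12\qquad\text{for every }j\in[n].
\end{equation}
\end{lemma}

\begin{proof}
Fix $s>1$ and consider the usual Lyapunov function
\[
V(x)=\sum_{t\ge0}s^{-t}\,\EE\|\Pi_tx\|^q=\int\|Px\|^q\,d\nu(P),
\]
where $\nu$ is the sum of the laws of $\Pi_t$ with weights $s^{-t}$. It is finite because $r_q<s$, and subadditive because $q\le1$. Moreover, $V(cx)=|c|^qV(x)$, $V(x)\ge\|x\|^q$ and $\EE V(Ax)\le sV(x)$. Label the samples so that $V(z_1)\le\dots\le V(z_n)$.

The claim is trivial if $z_j=0$. Otherwise let $Y_b=k_{i_bj}z_{i_b}$, so that $\sum_bY_b=z_j-Az_j$. Then
\begin{align*}
(1+s)V(z_j)\ge\EE V\Big(\sum_bY_b\Big)
&\ge\frac16\,\EE\int\Big(\sum_b\|PY_b\|^2\Big)^{q/2}d\nu(P)\\
&\ge\frac16\,\EE\Big(\sum_bV(Y_b)^{2/q}\Big)^{q/2}
\ge\frac{V(z_j)}6\,\EE\Big(\sum_bk_{i_bj}^2\one\{i_b\ge j\}\Big)^{q/2}.
\end{align*}
The second inequality is Lemma \ref{lem:sum} for each fixed $P$. The third is Minkowski's integral inequality in $\ell_{2/q}$, applied to the vector $(\|PY_b\|^q)_b$. The fourth uses the labeling. This proves \eqref{eq:order} with $6(1+s)$ in place of $12$. There are finitely many labelings, so one of them works along a sequence $s\downarrow1$.
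\end{proof}

Together, the two constraints control the gradient norms and the curvature contributed by gradients of moderate size.

\begin{proposition}\label{pro:key}
Let $0<q\le1$ and $r_q\le1$.
\begin{enumerate}
\item[(i)] We have $\frac1n\sum_ia_i^q\le26$.
\item[(ii)] If $\tau^q\ge24$ and $a_i\le\tau$ for all $i\in S$, then $\eta^2\|H_S\|_F^2\le48B\tau^{2-q}\,|S|/n$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the labeling of Lemma \ref{lem:order}.

(i) The Gram matrix $\Gamma=(k_{i_bi_c})_{b,c\le B}$ has the same nonzero eigenvalues as $J$. Let $\Omega_{bc}=\Gamma_{bc}$ if $(i_c,c)$ is lexicographically larger than $(i_b,b)$, and let $\Omega_{bc}=0$ otherwise. Then
\[
\operatorname{diag}(a_{i_1},\dots,a_{i_B})=\Gamma-\Omega-\Omega^T.
\]
Split $\Omega$ into $B$ matrices with one nonzero row each. By \eqref{eq:rot},
\[
\sum_ba_{i_b}^q\le\tr(J^q)+2\sum_b\Big(\sum_{c\ne b}k_{i_ci_b}^2\one\{i_c\ge i_b\}\Big)^{q/2}.
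\]
Conditionally on $i_b$, the $b$-th term of the last sum has mean at most $12$ by \eqref{eq:order}. Taking expectations and using Lemma \ref{lem:batch} gives $\frac Bn\sum_ia_i^q\le2B+24B$.

(ii) For $j\in S$, let $X_j=\sum_bk_{i_bj}^2\one\{i_b\in S,\ i_b\ge j\}$ and $m_j=\EE X_j$. The summands are independent and lie in $[0,\tau^2]$, so $\EE X_j^2\le m_j(m_j+\tau^2)$. H\"older's inequality and \eqref{eq:order} give
\[
m_j^{2-q/2}\le\EE[X_j^{q/2}]\,(\EE X_j^2)^{1-q/2}\le12\,\big(m_j(m_j+\tau^2)\big)^{1-q/2}.
\]
Hence
\[
m_j\le12(m_j+\tau^2)^{1-q/2}\le12\tau^{-q}(m_j+\tau^2)\le\tfrac12m_j+12\tau^{2-q},
\]
that is, $m_j\le24\tau^{2-q}$. Since $k_{ij}=k_{ji}$,
\[
\eta^2\|H_S\|_F^2=\frac{B^2}{n^2}\sum_{i,j\in S}k_{ij}^2\le\frac{2B}n\sum_{j\in S}m_j\le48B\tau^{2-q}\frac{|S|}n.\qedhere
\]
\end{proof}

\subsection{Every positive moment constrains the flatness}

We can now prove the main result.

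\begin{theorem}\label{thm:main}
Suppose that $\theta^*$ is $q$-stable, or merely that $r_q\le1$.
\begin{enumerate}
\item[(a)] If $q\ge1$, then $\tr(H)\le2B/\eta$ and
\[
\|H\|_F\le\frac{2\sqrt B}{\eta}.
\]
\item[(b)] If $0<q<1$ and $\gamma>0$, then
\[
\|H\|_F\le\frac{74^{1/q}}{\gamma}\cdot\frac{\sqrt B}{\eta}.
\]
\item[(c)] Let $0<q<1$, $\beta=1/q-1$ and $\omega\in(0,1]$. The set $S=\{i:a_i^q\le26/\omega\}$ omits fewer than $\omega n$ samples, and
\[
\|H_S\|_F\le C_q\,\omega^{-\beta}\,\frac{\sqrt B}{\eta},\qquad C_q=\frac{50\cdot26^\beta}{1-2^{-\beta}}.
\]
In particular, $\|H\|_F\le C_q\,n^{1/q-1}\sqrt B/\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Jensen's inequality, $r_1\le r_q^{1/q}\le1$. Lemma \ref{lem:batch} with exponent $1$ gives $\eta\tr(H)\le2B$. Also $\|I-\eta H\|^t=\|\EE\Pi_t\|\le\EE\|\Pi_t\|$, so $\|I-\eta H\|\le1$ and $\eta\|H\|\le2$. Therefore $\|H\|_F^2\le\|H\|\tr(H)\le4B/\eta^2$.

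(b) Let $\tau=74^{1/q}$, $S=\{i:a_i\le\tau\}$ and $\phi=|S|/n$. Proposition \ref{pro:key}(i) and Markov's inequality give $\phi\ge48/74$. By the definition of $\gamma$,
\[
\gamma\phi\|H\|_F^2\le\frac1n\sum_{i\in S}g_i^THg_i=\tr(H_SH)\le\|H_S\|_F\|H\|_F.
\]
Proposition \ref{pro:key}(ii) now yields $\gamma^2\eta^2\|H\|_F^2\le48B\tau^{2-q}/\phi\le B\tau^2$.

(c) The size of $S$ follows from Proposition \ref{pro:key}(i). Define $\tau_l$ by $\tau_l^q=2^{-l}\cdot26/\omega$, and let $m\ge0$ be the largest integer with $\tau_m^q\ge26$. Partition $S$ into
\[
S_l=\{i:\tau_{l+1}<a_i\le\tau_l\}\quad(0\le l<m),\qquad S_m=\{i:a_i\le\tau_m\}.
\]
We have $|S_l|/n\le52\tau_l^{-q}$. For $l<m$ this is Markov's inequality, and for $l=m$ it holds because $\tau_m^q<52$. Since $48\cdot52<50^2$, Proposition \ref{pro:key}(ii) gives
\[
\eta\|H_{S_l}\|_F\le50\sqrt B\,\tau_l^{1-q}=50\sqrt B\,(26/\omega)^\beta\,2^{-l\beta}.
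\]
Summing over $l$ proves the bound. For $\omega=1/n$ no sample is omitted.
\end{proof}

Part (a) uses only that the mini-batch Hessians are i.i.d., positive semidefinite, of mean $H$ and of rank at most $B$. It therefore covers batches drawn without replacement. It also covers models with $K$ outputs, with $BK$ in place of $B$.

Part (b) does not need every sample to behave well. If $g_i^THg_i\ge\gamma'\|H\|_F^2$ for half of the samples, we may intersect $S$ with that half and take $\tau^q=148$. The same proof gives $\|H\|_F\le148^{1/q}\sqrt B/(\gamma'\eta)$.

In \cite{wws}, norm uniformity is introduced to explain alignment, and it is observed to hold for the networks tested there. When the model gradients are linearly independent, as is common for $p\ge n$, alignment in turn implies norm uniformity.

\begin{corollary}\label{cor:align}
Suppose that $g_1,\dots,g_n$ are linearly independent and that $\mu(\theta)\ge\mu_0>0$ whenever $\tL(\theta)>0$. If $\theta^*$ is $q$-stable for some $q\in(0,1)$, then $\|H\|_F\le74^{1/q}\sqrt B/(\mu_0\eta)$.
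\end{corollary}

\begin{proof}
Given $i$, choose $\theta$ with $g_j^T\theta=\one\{j=i\}$ for all $j$. Then $2\tL(\theta)=1/n$ and $\Sigma(\theta)=(\frac1n-\frac1{n^2})g_ig_i^T$. Hence $\mu_0\le\mu(\theta)\le g_i^THg_i/\|H\|_F^2$. So $\gamma\ge\mu_0$, and Theorem \ref{thm:main}(b) applies.
\end{proof}

\paragraph*{How much is lost by lowering the moment?}
To assess part (a), we determine all Hessian spectra that are compatible with mean-square stability. Criteria of a similar shape are known under particular data models \cite{velikanov,wang}. The one below is necessary for all data. Its proof, in Appendix \ref{app:ms}, uses the covariance operator of \cite{maying,mm}.

\begin{proposition}\label{pro:ms}
Nonnegative numbers $h_1,\dots,h_p$ are the eigenvalues of $\eta H$ at a $2$-stable minimum of some problem if and only if
\begin{equation}\label{eq:ms}
\max_jh_j\le2\qquad\text{and}\qquad\sum_{j=1}^p\frac{h_j}{2B-(B-1)h_j}\le1.
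\end{equation}
Consequently, over all $2$-stable minima, the supremum of $\eta\tr(H)$ is $2B$. The maximum of $\eta\|H\|_F$ is $2$ for $B=1$ and $B/\sqrt{B-1}$ for $B\ge2$.
\end{proposition}

Passing from the second moment to the first thus costs nothing in the worst-case trace, and less than a factor of $2$ in the worst-case Frobenius norm. For $B=1$ the Frobenius bound in part (a) is attained.

\subsection{Sharp minima are left with more than linear probability}\label{sec:escape}

The order $q$ has a direct meaning for the nonlinear iteration: it governs how the probability of escape depends on the size of the perturbation. We state the result in terms of probabilities because the moments of nonlinear SGD can be dictated by a single batch \cite{mstich}.

\begin{theorem}\label{thm:escape}
Suppose that $q=1$ and $\|H\|_F>2\sqrt B/\eta$, or that $0<q<1$ and $\gamma\|H\|_F>74^{1/q}\sqrt B/\eta$. Then there are $q'\in(0,q)$, a unit vector $v$ and constants $c,C,\varepsilon_0>0$ with the following property. For all $0<\delta<\varepsilon\le\varepsilon_0$, the iteration \eqref{eq:sgd} started at $\theta^*+\delta v$ satisfies
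\[
\PP\Big(\|\theta_t-\theta^*\|>\varepsilon\text{ for some }t\le C\big(1+\log(\varepsilon/\delta)\big)\Big)\ge c\,(\delta/\varepsilon)^{q'}.
\]
\end{theorem}

The proof is in Appendix \ref{app:escape}; its constants may depend on the problem. In contrapositive form, suppose that SGD leaves each fixed neighborhood of $\theta^*$ with probability $O(\delta)$ after a perturbation of size $\delta$. Then $\|H\|_F\le2\sqrt B/\eta$. Applied to a mean-square bound, the same argument would require the escape probability to be $O(\delta^2)$.

\subsection{The role of each hypothesis}

Any vectors $z_i$ arise from the linear model $f(x;\theta)=x^T\theta$ with $x_i=\sqrt{B/\eta}\,z_i$ and $y_i=0$. We therefore describe examples by their $z_i$.

\paragraph*{Alignment and uniformity.}
In the first family, common samples erase an error and rare samples amplify it.

\begin{proposition}\label{pro:ex1}
Fix $B\ge1$, $\eta>0$ and $q\in(0,2)$. For all large $N$ there is a $q$-stable minimum with $n=2BN$ samples such that $\inf_\theta\mu(\theta)\to\infty$ as $N\to\infty$, and the following hold.
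\begin{enumerate}
\item[(i)] If $1\le q<2$, then $\eta\|H\|_F\ge\sqrt{B/2}$.
\item[(ii)] If $0<q<1$, then
\[
\eta\|H\|_F=\gamma^{-1}\sqrt{B/2}\ge4^{-1/q}N^{1/q-1}\sqrt{B/2}.
\]
Moreover, for $\omega=1/(2N)$, every $S$ that omits at most $\omega n$ samples has $\eta\|H_S\|_F\ge8^{-1/q}\omega^{1-1/q}\sqrt B$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $p=2B$, $N\ge4$ and $R\ge1$. For each coordinate $l$, take $N-1$ samples with $z=e_l$ and one with $z=\sqrt R\,e_l$. Put $h=(N-1+R)/N$. Direct computation gives
\[
\eta H=\frac h2I,\qquad\eta\|H\|_F=h\sqrt{B/2},\qquad\gamma=\frac1h,\qquad\mu(\theta)=\frac{N-1+R^2}{Nh^2}-\frac1{2B}.
\]
The matrix $A$ is diagonal. Each diagonal entry is distributed as $1-U-RU'$, where $U\sim\operatorname{Bin}(B,\frac{N-1}n)$ and $U'\sim\operatorname{Bin}(B,\frac1n)$ count the two kinds of samples. So the minimum is $q$-stable whenever $\EE|1-U-RU'|^q\le1$. Since $U$ is an integer and $u=\EE U\in[\frac14,\frac12]$,
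\[
\EE|1-U|^q\le\EE(1-U)^2\le1-u+u^2\le\tfrac{13}{16}.
\]
Also $\EE U'=1/(2N)$ and $\EE (U')^2\le1/N$.

(i) Take $R=N^\kappa$ with $1/2<\kappa<1/q$. Then $\EE(RU')^q\le N^{\kappa q-1}\to0$, and Minkowski's inequality gives stability for large $N$. Moreover $1\le h\to1$ and $R^2/N\to\infty$, so $\mu\to\infty$.

(ii) Take $R=(N/4)^{1/q}$. Subadditivity gives $\EE|1-U-RU'|^q\le\frac{13}{16}+R^q\,\EE U'=\frac{15}{16}$. For large $N$ we have $R/N\le h\le2R/N$. This gives the bound on $\|H\|_F$ and shows that $\mu\ge N/4-1/2$. Removing at most $\omega n=B$ samples leaves at least $B$ large ones, in distinct coordinates. Hence $\eta\|H_S\|_F\ge\sqrt B\,R/(2N)=8^{-1/q}\omega^{1-1/q}\sqrt B$.
\end{proof}

By (i), the factor $\mu_0^{-1/2}$ in \eqref{eq:wws} is special to the mean square: that inequality is false under $q$-stability for every $q<2$. By (ii), Theorem \ref{thm:main}(a) extends to no $q<1$, even with a larger constant and arbitrarily strong alignment. Part (ii) also shows that the factors $\sqrt B/\gamma$ and $\omega^{1-1/q}\sqrt B$ are optimal up to constants depending on $q$, and that the exponent of $n$ in Theorem \ref{thm:main}(c) is exact.

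\paragraph*{A positive moment.}
In the second family the gradients are perfectly uniform, but two particular batches annihilate every error.

\begin{proposition}\label{pro:ex2}
Let $B=2$. For each $q>0$ there is a $q$-stable minimum with $\gamma=1$ and $\eta\|H\|_F\ge\frac12e^{1/(64q)}\sqrt B$. There are also minima with $\gamma=1$ and arbitrarily large $\eta\|H\|_F$ at which linearized SGD almost surely reaches $\theta^*$ in finitely many steps.
\end{proposition}

\begin{proof}
Let $R\ge1/2$, $z_{1,2}=(\sqrt R,\pm1/\sqrt2)$ and $z_{3,4}=(\pm1/\sqrt2,\sqrt R)$. Then $\eta H=(R+\frac12)I_2$, $\gamma=1$ and $\|A\|\le2R$. The batches $\{1,2\}$ and $\{3,4\}$ each have probability $1/8$. They give $A=\operatorname{diag}(1-2R,0)$ and $A=\operatorname{diag}(0,1-2R)$. Thus $A_2A_1=0$ with probability at least $1/32$ for every $R$, which proves the second claim. It also gives $\EE\|A_2A_1\|^q\le\frac{31}{32}(2R)^{2q}$. The first claim follows by taking $2R=(32/31)^{1/(2q)}\ge e^{1/(64q)}$.
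\end{proof}

\section{Conclusion}

The flatness bound $\|H\|_F=O(\sqrt B/\eta)$ needs much less than mean-square stability and aligned noise. A bounded first moment is enough for all data. Below the first moment, the only obstruction is a small group of samples with very large gradients. Norm uniformity prevents such a group from dominating the Hessian, and then any positive moment is enough. Almost sure convergence alone is not.

Several questions remain. We have not determined the best constant in Theorem \ref{thm:main}(a) for $B\ge2$, and the base $74$ in part (b) is far from our lower bound. Our examples use linearly dependent gradients, so stronger conclusions may hold for independent ones. It would also be useful to measure which moments are stable at the minima found in practice.

\appendix

\section{Proof of Lemma \ref{lem:sum}}\label{app:sum}

Draw $2B$ independent copies $y_1,\dots,y_{2B}$ of $Y_1$. Independently, draw a uniform permutation $\pi$ of $[2B]$ and uniform signs $\epsilon_1,\dots,\epsilon_B$. Put $T=\sum_ly_l$, $\epsilon_0=1$, and
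\[
v_0=\frac T2,\qquad v_b=\frac{y_{\pi(2b-1)}-y_{\pi(2b)}}2\quad(1\le b\le B),\qquad Z=\sum_{b=0}^B\epsilon_bv_b.
\]
The vector $Z$ is the sum of one member of each pair, so it has the law of $\sum_bY_b$. From now on we condition on the $y_l$, which we may assume are not all zero.

Given $\pi$, let $W=\EE_\epsilon\|Z\|^2=\sum_{b=0}^B\|v_b\|^2$. Then
\[
\EE_\epsilon\|Z\|^4=W^2+4\sum_{0\le b<c\le B}(v_b^Tv_c)^2\le3W^2.
\]
H\"older's inequality gives $W^{2-q/2}\le\EE_\epsilon\|Z\|^q\,(\EE_\epsilon\|Z\|^4)^{1-q/2}$, and hence
\[
\EE_\epsilon\|Z\|^q\ge3^{q/2-1}W^{q/2}.
\]

Next we average over $\pi$. Let $Q=\sum_l\|y_l\|^2$ and $Q_0=\sum_l\|y_l-\frac T{2B}\|^2=Q-\frac{\|T\|^2}{2B}$. The quantity $D=\sum_{b=1}^B\|y_{\pi(2b-1)}-y_{\pi(2b)}\|^2$ satisfies
\[
D\le2Q_0,\qquad\EE_\pi D=\frac{2B}{2B-1}Q_0\ge Q_0.
\]
Now $W=(\|T\|^2+D)/4$. With $W_*=(\|T\|^2+2Q_0)/4$ we therefore have $W\le W_*$, $\EE_\pi W\ge W_*/2$ and $W_*\ge Q/2$. Since $q\le2$,
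\[
\EE_\pi W^{q/2}\ge W_*^{q/2-1}\,\EE_\pi W\ge\tfrac12(Q/2)^{q/2}.
\]
Altogether $\EE_{\pi,\epsilon}\|Z\|^q\ge\frac16(3/2)^{q/2}Q^{q/2}$. Use $Q\ge\sum_{b\le B}\|y_b\|^2$ and take the expectation over the $y_l$. \qed

\section{Proof of Proposition \ref{pro:ms}}\label{app:ms}

The operator $\mathcal Q(X)=\EE[AXA]$ on symmetric matrices is self-adjoint for the Frobenius inner product, and $\mathcal Q^t(X)=\EE[\Pi_tX\Pi_t^T]$. Thus
\[
\|\mathcal Q\|^t\le\EE\|\Pi_t\|^2\le\langle I,\mathcal Q^t(I)\rangle\le p\|\mathcal Q\|^t,
\]
and $2$-stability is equivalent to $\|\mathcal Q\|\le1$. We have $\langle X,\mathcal Q(Y)\rangle\ge0$ for $X,Y\succeq0$. Splitting a symmetric $X$ into its positive and negative parts therefore gives $|\langle X,\mathcal Q(X)\rangle|\le\langle|X|,\mathcal Q(|X|)\rangle$, where $|X|=(X^2)^{1/2}$. So $2$-stability is equivalent to the nonnegativity, for all symmetric $X$, of
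\begin{align*}
\Delta(X)&:=B\big(\|X\|_F^2-\langle X,\mathcal Q(X)\rangle\big)\\
&=2B\eta\tr(HX^2)-(B-1)\eta^2\tr(HXHX)-\frac{\eta^2}n\sum_i(g_i^TXg_i)^2.
\end{align*}
Work in a basis where $\eta H=\operatorname{diag}(h_j)$, and put $c_j=2B-(B-1)h_j$.

\paragraph*{Necessity.}
For $X=\operatorname{diag}(u_j)$, Jensen's inequality and $\Delta(X)\ge0$ give
\[
\Big(\sum_jh_ju_j\Big)^2\le\sum_jh_jc_ju_j^2.
\]
Taking $u=e_j$ shows that $h_j\le2$, so $c_j\ge2$. Taking $u_j=1/c_j$ then shows that $\sum_jh_j/c_j\le1$.

\paragraph*{Sufficiency.}
Assume \eqref{eq:ms}, and let the $g_i$ be the $2^p$ vectors $(\pm\sqrt{h_1/\eta},\dots,\pm\sqrt{h_p/\eta})$. Then $\eta H=\operatorname{diag}(h_j)$ and
\[
\Delta(X)=\Big[\sum_jh_jc_jX_{jj}^2-\Big(\sum_jh_jX_{jj}\Big)^2\Big]+\sum_{j\ne l}\big[B(h_j+h_l)-(B+1)h_jh_l\big]X_{jl}^2.
\]
The first bracket is nonnegative by the Cauchy--Schwarz inequality. The second is clearly nonnegative if $h_jh_l=0$. Otherwise $h_j/c_j+h_l/c_l\le1$ implies $c_j/h_j+c_l/h_l\ge4$, which rearranges to $B(h_j+h_l)\ge(B+1)h_jh_l$.

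\paragraph*{Extremal values.}
Since $c_j\le2B$, we have $\sum_jh_j\le2B$. The admissible choice $h_j=2B/(p+B-1)$ approaches this value as $p\to\infty$. For $B\ge2$ we have $h_jc_j\le B^2/(B-1)$, so
\[
\sum_jh_j^2\le\frac{B^2}{B-1}\sum_j\frac{h_j}{c_j}\le\frac{B^2}{B-1},
\]
with equality for $p=B-1$ and $h_j=B/(B-1)$. For $B=1$, condition \eqref{eq:ms} reads $\sum_jh_j\le2$, and the maximum is attained by $p=1$, $h_1=2$. \qed

\section{Proof of Theorem \ref{thm:escape}}\label{app:escape}

The argument is a stochastic form of Chetaev's instability criterion. By Theorem \ref{thm:main}, $r_q>1$. Let $K\ge1$ bound all values of $\|A\|$. For $q'<q$ we have $r_{q'}\ge K^{q'-q}r_q$, so we can fix $q'\in(0,q)$ with $r_{q'}>1$.

\paragraph*{Separating the expanding directions.}
The values of $A$ are symmetric. Hence $\RR^p$ is an orthogonal sum of minimal nonzero subspaces $U_l$ that are invariant under all of them. Let $\rho_l$ be the rate \eqref{eq:rq} of $A|_{U_l}$ with exponent $q'$. Then $\max_l\rho_l=r_{q'}>1$. Call $U_l$ \emph{expanding} if $\rho_l>1$.

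Let $\mathcal P$ be the set of products of at most $p$ values of $A$, including the empty product. By minimality, $\{Px:P\in\mathcal P\}$ spans $U_l$ for every unit vector $x\in U_l$. By compactness there is $c_1>0$ such that $\max_{P\in\mathcal P}\|GPx\|\ge c_1\|G\|$ for all such $x$ and all linear maps $G$ on $U_l$. Each $P\in\mathcal P$ is a value of some $\Pi_m$, $m\le p$, with probability at least $n^{-Bp}$. Writing $\Pi_{t+m}$ as an independent copy of $\Pi_t$ times $\Pi_m$, we obtain
\[
(p+1)K^{pq'}\,\EE\|\Pi_tx\|^{q'}\ge\sum_{m=0}^p\EE\|\Pi_{t+m}x\|^{q'}\ge n^{-Bp}c_1^{q'}\,\EE\big\|\Pi_t|_{U_l}\big\|^{q'}\ge n^{-Bp}c_1^{q'}\rho_l^t.
\]
Choose $\rho>1$ smaller than all the expanding rates. For a large integer $T$ and $\Lambda=\rho^T$, it follows that $\EE\|\Pi_Tx\|^{q'}\ge3\Lambda\|x\|^{q'}$ on each expanding $U_l$, while $\EE\|\Pi_Tx\|^{q'}\le\Lambda\|x\|^{q'}$ on each other $U_l$.

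Let $x^{(l)}$ be the component of $x$ in $U_l$. Let $W_+(x)$ be the sum of $\|x^{(l)}\|^{q'}$ over the expanding subspaces, let $W_-(x)$ be the sum over the others, and put $W=W_+-W_-$. Then
\begin{equation}\label{eq:chetaev}
\EE W(\Pi_Tx)\ge3\Lambda W_+(x)-\Lambda W_-(x)\ge2\Lambda W(x)+\Lambda\|x\|^{q'},
\end{equation}
because $W_+(x)+W_-(x)\ge\|x\|^{q'}$.

\paragraph*{Passing to the nonlinear iteration.}
Recall that $\theta^*=0$. The iterates of \eqref{eq:sgd} satisfy $\theta_T=\Pi_T\theta_0+o(\|\theta_0\|)$, uniformly over the finitely many batch sequences of length $T$. The function $W$ is continuous and homogeneous of degree $q'$, so $W(\theta_T)=W(\Pi_T\theta_0)+o(\|\theta_0\|^{q'})$. By \eqref{eq:chetaev}, there is $\varepsilon_0>0$ such that $\|\theta_0\|\le\varepsilon_0$ implies
\[
\EE W(\theta_T)\ge2\Lambda W(\theta_0)\qquad\text{and}\qquad\|\theta_T\|\le2K^T\|\theta_0\|.
\]
In particular, $\Phi=\max(W,0)$ satisfies $\EE\Phi(\theta_T)\ge2\Phi(\theta_0)$ on this ball.

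Let $v$ be a unit vector in an expanding subspace. Start at $\theta_0=\delta v$, and let $\zeta=\min\{m:\|\theta_{mT}\|>\varepsilon\}$. Then $2^{-(m\wedge\zeta)}\Phi(\theta_{(m\wedge\zeta)T})$ is a submartingale. Moreover, $\Phi(\theta_{(m\wedge\zeta)T})\le C_1\varepsilon^{q'}$ with $C_1=p(2K^T)^{q'}$. Therefore
\[
\delta^{q'}=\Phi(\theta_0)\le C_1\varepsilon^{q'}\big(\PP(\zeta\le m)+2^{-m}\big).
\]
Taking $m=\lceil\log_2(2C_1(\varepsilon/\delta)^{q'})\rceil$ gives $\PP(\zeta\le m)\ge(\delta/\varepsilon)^{q'}/(2C_1)$, which proves the theorem. \qed

\end{document}
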